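# The Minimum Broadcast Size of Stable Initialization-Free Economic Dispatch on Fixed Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed economic dispatch can be solved with one scalar per broadcast if the internal states are suitably initialized. The standard algorithms that converge from every initial state, with bounded states, broadcast two. This paper determines how much is necessary, for deterministic algorithms, scalar outputs and any fixed connected undirected network. Let $N$ be the number of nodes and $\gamma_w$ the weakly connected domination number. The messages of an initialization-free algorithm must contain at least $N-1+\gamma_w$ real numbers in total. This holds for every continuous algorithm with ultimately bounded states, and for every semialgebraic algorithm that has equilibria. A dynamic event-triggered algorithm attains the bound and converges linearly for smooth strongly convex costs with capacity limits. Within these classes, one scalar per broadcast is therefore possible exactly when some node is adjacent to all others, and fewer than $3/2$ per node always suffice on average. For digital algorithms that reach accuracy $\varepsilon$ from every state and then stop broadcasting, the whole region of achievable message lengths is determined to leading order as $\varepsilon\to0$.**

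***Index Terms*—Distributed economic dispatch, initialization-free algorithm, dynamic event-triggered scheme, communication lower bound, linear convergence.**

## I. Introduction

In the economic dispatch problem (EDP), generators with private costs and capacity limits must meet a total demand at least cost. Dong, Mao, Perc, Du and Tang [1] divide the communication burden of a distributed solution into the number of iterations, the frequency of broadcasts and the size of a broadcast. Their event-triggered algorithm reduces the size from two scalars to one.

### A. Motivations

The algorithm of [1] keeps a local compensation variable $\mathbf z$ whose sum is conserved. At a fixed point, the power imbalance is proportional to that sum. The condition $\mathbf z^0=0$ makes it vanish, but any later fault that changes the sum leaves a permanent error. An algorithm that converges from every state, called *initialization-free*, recovers from such faults. This raises three questions:

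- Can a stable initialization-free algorithm use one scalar per broadcast?
- If not, how many scalars does a given network need?
- Can the minimum be combined with event triggering, capacity limits and linear convergence?

### B. Literature Review

One-variable methods such as [1] and EXTRA [2] rely on initialization. The methods of Wang and Elia [3] and of Yi, Hong and Liu [4] do not, and they broadcast two variables per node. Donato Ridgley, Freeman and Lynch [5] obtain convergence from every state with one variable, at the price of internal states that grow without bound. They explain this trade-off for single-Laplacian methods through the order of the integrator and Laplacian blocks. That explanation does not cover nonlinear encodings or nodes with different roles.

Lower bounds on the dimension of equilibrium messages are classical in mechanism design, for public messages [6] and for individually addressed messages [7]. They combine a splicing argument with regularity of the equilibrium correspondence. Splicing also underlies lower bounds for silent self-stabilization [8] and proof-labeling schemes [9].

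Weakly connected dominating sets [10] appear in the work of Khan and Vaidya [11] on equality testing by local broadcasts. There they characterize the protocols in which each node sends its whole input or nothing, and a fractional relaxation gives a general lower bound. Better protocols are given in [12], building on [13]. The digital algorithm below adapts a quadratic test of Vrana and Christandl [14], which rests on orthogonal representations of graphs [15].

### C. Statement of Contributions

All results concern deterministic algorithms for the scalar EDP on a fixed connected undirected graph that is known at design time.

- An initialization-free algorithm needs total message dimension at least $N-1+\gamma_w$ if it is continuous and ultimately bounded, or if it has a continuous branch of equilibria (Theorem 1). The proof is topological. It assumes no linearity, differentiability or bound on the number of local states.
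- A dynamic event-triggered algorithm attains this dimension on every graph. It converges linearly for smooth strongly convex costs, including when capacity limits are active (Theorem 2).
- For digital initialization-free algorithms that eventually stop broadcasting, the achievable message lengths, in units of $\log(1/\varepsilon)$, form an explicit polyhedron (Theorem 3). The minimum total is $N-1+\gamma_w^*$, where $\gamma_w^*$ is the fractional relaxation of $\gamma_w$. A related inequality links all three aspects of [1] for algorithms that keep broadcasting (Theorem 4).

### D. Paper Organization

Section II gives the model and Section III the algorithm. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notations

Subscripts index nodes and superscripts index time. For a vector $a$ and an index set $U$, $a_U$ is the subvector and $a(U)=\sum_{i\in U}a_i$. The mean of the entries is $\bar a$. Norms are Euclidean unless marked, and logarithms are binary.

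### B. Communication Topology

*Assumption 1:* The graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, is fixed, undirected and connected.

Let $\mathcal N_i$ be the set of neighbours of $i$, and let $\Delta$ be the maximum degree. A *cut* is a nonempty proper subset $U\subset\mathcal V$. Its *boundary* $\partial U$ consists of both endpoints of every edge between $U$ and $U^c$. In particular, $\partial\{i\}=\mathcal N_i\cup\{i\}$.

A set $S$ is *weakly connected dominating* if the edges touching $S$ form a connected spanning subgraph. Equivalently, $S$ meets every boundary. The least size of such a set is $\gamma_w$. Either colour class of a spanning tree qualifies, so $\gamma_w\le N/2$. Also, $\gamma_w=1$ exactly when some node is adjacent to all others. Define
$$\mathcal P=\{a\in\mathbb R_+^N:\ a(\partial U)\ge1\text{ for every cut }U\},\qquad \gamma_w^*=\min_{a\in\mathcal P}a(\mathcal V).$$

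Choose a spanning tree and assign each of its edges to one endpoint. The numbers of edges assigned to the nodes form an *ownership vector*. Let $\mathcal Z$ be the convex hull of all ownership vectors.

### C. Problem Formulation

The EDP is
$$\min_x\ \sum_iF_i(x_i)\quad\text{subject to}\quad \sum_ix_i=\sum_id_i,\quad x_i\in\mathcal X_i. \tag{1}$$
The data $\omega_i=(F_i,\mathcal X_i,d_i)$ are known only to node $i$.

*Assumption 2:* Each $\mathcal X_i$ is a nonempty compact interval, and (1) is feasible. Each $F_i$ is $\mu$-strongly convex with an $l$-Lipschitz derivative on $\mathcal X_i$.

Let $x^*$ be the solution. Define the supply and the mismatch at price $\lambda$ by
$$s_i(\lambda)=\arg\min_{x\in\mathcal X_i}\{F_i(x)-\lambda x\},\qquad M(\lambda)=\sum_i(s_i(\lambda)-d_i).$$
Each $s_i$ is nondecreasing and $1/\mu$-Lipschitz. It has slope at least $1/l$ on the interval $I_i=F_i'(\mathcal X_i)$ and is constant on either side of it. The zero set $\Lambda$ of $M$ is a nonempty closed interval, and $x_i^*=s_i(\lambda)$ for $\lambda\in\Lambda$. Monotonicity gives, for every $\lambda$,
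$$\sum_i|s_i(\lambda)-x_i^*|=|M(\lambda)|. \tag{2}$$

An *algorithm* gives node $i$ a state $w_i$, a message $y_i$ and an output $x_i$, with
$$y_i^k=Y_i(w_i^k,\omega_i),\qquad (w_i^{k+1},x_i^k)=G_i\big(w_i^k,\omega_i,y^k_{\mathcal N_i}\big). \tag{3}$$
The maps may differ between nodes and may depend on $\mathcal G$. Clocks and trigger variables are part of the state.

As in [1], neighbours hold the last message received. Node $i$ therefore needs to broadcast, or *trigger*, only when $y_i$ changes. Held copies are assumed to be correct. If one is corrupted, the model applies again once the current message has been repeated.

*Definition 1:* An algorithm is *initialization-free* if $x^k\to x^*$ for every instance and every initial state. If $y_i\in\mathbb R^{q_i}$, its *width* is $Q=\sum_iq_i$. An *equilibrium* is a state that (3) leaves unchanged.

The lower bounds use only the *test instances*
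$$F_i(x)=x^2/2,\qquad\mathcal X_i=[0,1],\qquad d\in[0,1]^N,$$
for which $x^*=\bar d\,\mathbf 1$.

*Definition 2:* An algorithm is *regular* if at least one of the following holds on the test instances.

- **(R1)** The state spaces are Euclidean spaces, and the message and state-update maps are jointly continuous in their arguments, including the demand. For some $d^0\in(0,1)^N$, there is a bounded set that every trajectory enters.
- **(R2)** On some nonempty open set of demands, one can select equilibria whose messages depend continuously on $d$.

*Remark 1:* Condition (R1) does not assume that an equilibrium exists. Condition (R2) allows discontinuous triggers. It holds whenever the algorithm is semialgebraic on the test instances and has an equilibrium for each demand in an open set. Indeed, a semialgebraic selection then exists and is continuous on an open subset [16, Chs. 3 and 6]. This covers rules built from arithmetic, comparisons, norms and projections onto intervals.

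## III. Algorithm Design

Only the nodes of a weakly connected dominating set will broadcast prices. All other broadcast quantities are virtual flows on a tree.

### A. Problem Reformulation

Fix a weakly connected dominating set $S$ and a spanning tree all of whose edges touch $S$. Let $B$ be an oriented incidence matrix of the tree, and let $B_S$ consist of its rows in $S$. The matrix $B$ is injective with range $\mathbf 1^\perp$. Thus the balance constraint says that $x=d+Bf$ for some $f\in\mathbb R^{N-1}$.

Each $i\in S$ owns a price $p_i$. The flow on a tree edge is owned by its endpoint outside $S$ if there is one, and otherwise by one chosen endpoint. A node outside $S$ therefore owns all its incident flows. Put $v=(f,p_S)$, and let $v_i$ be the block owned by $i$.

Let $\tilde F_i$ equal $F_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and let $\tilde F_i^*$ be its conjugate. Define
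$$\Gamma_i(v_i)=\begin{cases}\tilde F_i^*(p_i)-d_ip_i,&i\in S,\\ \tilde F_i(d_i+(Bf)_i),&i\notin S,\end{cases}\qquad Kv=(B_S^\top p_S,\,-B_Sf).$$
The function $\Gamma=\sum_i\Gamma_i$ is convex and $K$ is skew-symmetric, so $\partial\Gamma+K$ is monotone.

Write $s(p)=(s_i(p_i))_i$, and recall that $p_i\in\partial\tilde F_i(x_i)$ means $x_i=s_i(p_i)$. Hence $\xi\in\partial\Gamma(v)+Kv$ exactly when $p_S$ extends to some $p\in\mathbb R^N$ with
$$(s(p)-d-Bf)_{S^c}=0,\qquad \xi=\big(B^\top p,\ (s(p)-d-Bf)_S\big). \tag{4}$$
The zeros of $\partial\Gamma+K$ therefore form the set
$$V^*=\{(f^*,\lambda\mathbf 1_S):\lambda\in\Lambda\},\qquad\text{where } Bf^*=x^*-d.$$

### B. Time-Triggered Algorithm

Apply the forward-reflected-backward splitting of Malitsky and Tam [17]:
$$\begin{aligned}
v_i^{k+1}&=\operatorname{prox}_{\alpha\Gamma_i}\big(v_i^k-2\alpha(K\hat v^k)_i+\alpha g_i^k\big),\\
g_i^{k+1}&=(K\hat v^k)_i.
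\end{aligned} \tag{5}$$
The message of node $i$ is $\hat v_i$, and the time-triggered version uses $\hat v=v$. The output is
$$x_i^k=s_i(p_i^k)\quad(i\in S),\qquad x_i^k=d_i+(Bf^k)_i\quad(i\notin S). \tag{6}$$

The block $(K\hat v)_i$ involves only messages of $i$ and its neighbours. Each proximal step reduces to one monotone scalar equation. The width is $N-1+|S|$.

### C. Distributed Dynamic Event-Triggered Scheme

The trigger is a simplified form of the dynamic rule in [1], of the type introduced by Girard [18]. Choose
$$\tau_i\in(0,1),\qquad\theta_i>0,\qquad0\le\delta_i\le(1-\tau_i)\theta_i. \tag{7}$$

**Algorithm 1** (node $i$). The state is $(v_i,g_i,\hat v_i,\chi_i)$ with $\chi_i\ge0$, and its initial value is arbitrary. At iteration $k$:

1. Compute (5) and (6).
2. If $\theta_i\|\hat v_i^k-v_i^{k+1}\|^2>\chi_i^k$, broadcast $\hat v_i^{k+1}=v_i^{k+1}$. Otherwise keep $\hat v_i^{k+1}=\hat v_i^k$.
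3. Set $\chi_i^{k+1}=(1-\tau_i)\chi_i^k-\delta_i\|\hat v_i^{k+1}-v_i^{k+1}\|^2$.

## IV. Main Results

### A. Lower Bound

The first step is the standard splicing argument [6], [9].

*Lemma 1:* Let $y,y'$ be equilibrium messages of an initialization-free algorithm for test demands $d,d'$. If $y_{\partial U}=y'_{\partial U}$ for a cut $U$, then $d(U)=d'(U)$ and $d(U^c)=d'(U^c)$. In particular, $y$ determines $d$.

*Proof:* Use the first equilibrium on $U$ and the second on $U^c$, with demand $d''=(d_U,d'_{U^c})$. Every node receives the same messages as before, so this is again an equilibrium. Its outputs are $\bar d$ on $U$ and $\bar d'$ on $U^c$. They must be optimal, so $\bar d=\bar d''=\bar d'$. This gives both equalities. The last claim follows by taking $U=\{i\}$. ∎

*Theorem 1:* Under Assumption 1, every regular initialization-free algorithm has width
$$Q\ge N-1+\gamma_w.$$

*Proof:* See Appendix A. ∎

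*Remark 2:* The proof uses only that all equilibria have optimal outputs. A regular algorithm of smaller width therefore has an equilibrium with a wrong dispatch on some test instance. Some stability hypothesis is needed on these instances: they form an averaging problem, which the unbounded algorithm of [5] solves with width $N$.

### B. Convergence Analysis

*Theorem 2:* Suppose that Assumptions 1 and 2 and condition (7) hold, and let $0<\alpha\le1/(4\sqrt{2\Delta})$. For each instance there is $\rho<1$ such that every trajectory of Algorithm 1 satisfies
$$\|x^k-x^*\|\le C\rho^k.$$
The constant $C$ may depend on the initial state, but $\rho$ does not. The same holds for the time-triggered version. Both versions are semialgebraic on the test instances and satisfy (R2). The time-triggered version also satisfies (R1).

*Proof:* See Appendix B. ∎

*Remark 3:* With bounded capacities, $\tilde F_i^*$ is affine on either side of $I_i$. The strong convexity of the dual used in [1, Lemma 1] is then unavailable, and Appendix B uses an error bound instead. No claim is made that $\rho$ is optimal.

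Taking $|S|=\gamma_w$ gives the answer to the questions of Section I. For the last statement below, take the tree to be a star and $S$ its centre.

*Corollary 1:* Under Assumptions 1 and 2, the minimum width of a regular initialization-free algorithm is exactly $N-1+\gamma_w$, which is less than $3N/2$. Such an algorithm can use one scalar at every node if and only if some node is adjacent to all others.

### C. Digital Messages

Fix $\mu\le1\le l$. Call an instance satisfying Assumption 2 *normalized* if all $\mathcal X_i$, $d_i$ and $I_i$ lie in $[0,1]$. A *digital* algorithm has the form (3) with $y_i\in\{0,1\}^{b_i}$. Its state spaces and maps are unrestricted.

The algorithm is *$\varepsilon$-silent* if, for every normalized instance and every initial state, the messages are eventually constant and eventually $\|x^k-x^*\|_\infty\le\varepsilon$. A vector $r\in\mathbb R_+^N$ is *achievable* if, for every $\eta>0$ and all sufficiently small $\varepsilon$, there is an $\varepsilon$-silent algorithm with
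$$b_i\le(r_i+\eta)\log(1/\varepsilon)\quad\text{for all }i.$$

*Theorem 3:* Under Assumption 1, the set of achievable vectors is the Minkowski sum $\mathcal Z+\mathcal P$. In particular, the least achievable total is $N-1+\gamma_w^*$. Each achievable vector can be attained by algorithms that become accurate and silent within $O(\log(1/\varepsilon))$ iterations from every state. The implied constant depends on $\mathcal G,\mu,r$ and $\eta$.

*Proof:* See Appendices C and D. ∎

The summand $\mathcal Z$ accounts for verifying the power balance, and $\mathcal P$ for verifying a common price. The theorem shows that coding the two together saves nothing to leading order.

Shorter messages are possible if information is spread over time, but the broadcasts can then never stop.

*Theorem 4:* Let Assumption 1 hold and $\varepsilon\le1/(6N)$. Suppose that a digital algorithm satisfies $\|x^k-x^*\|_\infty\le\varepsilon$ for all $k\ge T$, from every state of every test instance. Suppose that each test instance has a run containing $T+1$ consecutive iterations in which each node $i$ changes its message at most $n_i$ times. Then
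$$\sum_i\big[(n_i+1)b_i+n_i\log(T+1)\big]\ge(N-1+\gamma_w^*)\log\Big\lfloor\frac1{3N\varepsilon}\Big\rfloor-\log N.$$

*Proof:* See Appendix C. ∎

The window in Theorem 4 may be arbitrarily late, so the bound applies to steady-state traffic.

## V. Examples

The table compares the optimal totals with the two-variable designs of [3], [4]. The digital column is in units of $\log(1/\varepsilon)$ bits.

| Network | Two variables | Real-valued optimum | Digital optimum |
|---|---|---|---|
| Star or complete graph | $2N$ | $N$ | $N$ |
| Path | $2N$ | $N-1+\lfloor N/2\rfloor$ | $N-1+\lfloor N/2\rfloor$ |
| Ring | $2N$ | $N-1+\lfloor N/2\rfloor$ | $4N/3-1$ |
| IEEE 14-bus graph | $28$ | $17$ | $17$ |

A path has $\lfloor N/2\rfloor$ disjoint boundaries. On a ring, $S$ must touch at least $N-1$ edges, so $\gamma_w=\lfloor N/2\rfloor$. Every boundary of a ring has at least three nodes, so $\gamma_w^*\le N/3$. Summing the constraints for single-node cuts gives equality.

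In the last row, every bus is an agent that may host a generator, and communication follows the power lines. The set $\{2,6,7,9\}$ is weakly connected dominating. The boundaries of buses $1,8,10,12$ are
$$\{1,2,5\},\quad\{7,8\},\quad\{9,10,11\},\quad\{6,12,13\}.$$
They are disjoint, so $\gamma_w=\gamma_w^*=4$.

## VI. Conclusion

On a fixed undirected network, a regular initialization-free algorithm for the scalar EDP needs exactly $\gamma_w-1$ real numbers beyond one per node. This minimum is compatible with dynamic event triggering and, for smooth strongly convex costs with capacity limits, with linear convergence. For silent digital algorithms, the fractional parameter $\gamma_w^*$ replaces $\gamma_w$. Directed graphs, vector outputs and randomized algorithms are not treated here.

## Appendix A
## Proof of Theorem 1

The aim is to find $N-1$ message coordinates that fail to determine the total demand. The owners of the other coordinates must then meet every boundary.

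Two topological facts are used. The first is Browder's theorem [19], in the following form. Let $\Psi$ be a continuous self-map of a Euclidean space. Let $\Sigma_0\subset\Sigma_1$ be nonempty bounded convex sets, with $\Sigma_0$ closed and $\Sigma_1$ open. Suppose that, for some $m\ge1$,
$$\Psi^k(\Sigma_0)\subset\Sigma_1\quad(0\le k\le m),\qquad\Psi^m(\Sigma_1)\subset\Sigma_0.$$
Then $\Psi$ has a fixed point in $\Sigma_0$.

The second is a form of Nöbeling's projection theorem [20], proved here for completeness.

*Lemma 2:* Let $D\subset\mathbb R^n$ be the closed ball of radius $r>0$ about $0$. Let $\mathcal Y\subset\mathbb R^Q$ be compact and $\pi:\mathcal Y\to D$ continuous. Suppose that every continuous $\phi:\mathbb R^Q\to D$ agrees with $\pi$ at some point of $\mathcal Y$. Then the projection of $\mathcal Y$ onto some $n$ coordinates has nonempty interior.

*Proof:* Suppose not. Choose a polynomial map $P$ with $\|P-\pi\|<r/3$ on $\mathcal Y$. Choose $h>0$ such that $\|P(y')-P(y)\|<r/3$ whenever $y\in\mathcal Y$ and $\|y'-y\|_\infty\le h$.

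Every projection of $\mathcal Y$ onto $n$ coordinates is closed and nowhere dense. By Baire's theorem, there is $a\in\mathbb R^Q$ such that no $y\in\mathcal Y$ has $n$ coordinates with $y_j\in a_j+h\mathbb Z$. By compactness, for some $\eta\in(0,h/2)$, no $y\in\mathcal Y$ has $n$ coordinates within $\eta$ of these grids.

Define a continuous map $\vartheta$ coordinatewise. A coordinate at distance at least $\eta$ from its grid is sent to the midpoint of its cell, and the map is interpolated linearly elsewhere. Then $\|\vartheta(y)-y\|_\infty\le h$. Moreover, $\vartheta(\mathcal Y)$ lies in countably many affine subspaces of dimension less than $n$.

Put $g=P\circ\vartheta$. The compact set $g(\mathcal Y)$ has measure zero, so there is $c\notin g(\mathcal Y)$ with $\|c\|<r/3$. Let $\kappa=\operatorname{dist}(c,g(\mathcal Y))$ and
$$\phi=-r\,\frac{g-c}{\max\{\|g-c\|,\kappa\}}.$$
On $\mathcal Y$ we have $\|\phi-(g-c)\|>r$ and $\|\pi-(g-c)\|<r$. Thus $\phi$ never agrees with $\pi$, a contradiction. ∎

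*Proof of Theorem 1:* Let $d^0$ be the demand in (R1), or a point of the open set in (R2). For small $r>0$, put
$$D=\{u\in\mathbf 1^\perp:\|u\|\le r\},\qquad d^{t,u}=d^0+t\mathbf 1+u\quad(|t|\le r,\ u\in D).$$

*Step 1.* We construct, for each $t$, a compact set $E_t$ of pairs $(u,y)$ in which $y$ is an equilibrium message for $d^{t,u}$, such that
$$\text{every continuous }\phi:\mathbb R^Q\to D\text{ has }\phi(y)=u\text{ for some }(u,y)\in E_t. \tag{8}$$

Under (R2), let $E_t$ be the graph of the continuous selection $u\mapsto y(d^{t,u})$. Brouwer's theorem applied to $u\mapsto\phi(y(d^{t,u}))$ gives (8).

Under (R1), let $\Phi_d$ be the global state update and $\Phi=\Phi_{d^0}$. There is an open ball $O$ that every trajectory of $\Phi$ visits at a positive time. For a compact set $A$, the open sets $\Phi^{-k}(O)$, $k\ge1$, cover $A$. Hence all points of $A$ visit $O$ at some time between $1$ and a bound $m(A)$. If $A\supseteq\overline O$, then
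$$A^+=\bigcup_{k=0}^{m(A)}\Phi^k(A)$$
is compact and forward invariant.

Choose a closed ball $\Omega_0$ whose interior contains $\overline O^+$, and an open ball $\Omega_1\supset\Omega_0^+$. With $m=m(\overline{\Omega}_1)$,
$$\Phi^k(\Omega_0)\subset\Omega_1\quad(0\le k\le m),\qquad\Phi^m(\overline{\Omega}_1)\subset\operatorname{int}\Omega_0.$$
By continuity and compactness, if $r$ is small, these inclusions persist when each step uses an arbitrary demand $d^{t,u}$.

Let $\tilde u$ denote the projection of $u\in\mathbf 1^\perp$ onto $D$. Given $t$ and $\phi$, define
$$\Psi(u,w)=\Big(\phi\big(Y(w,d^{t,\tilde u})\big),\ \Phi_{d^{t,\tilde u}}(w)\Big).$$
Browder's theorem applies with $\Sigma_0=D\times\Omega_0$ and $\Sigma_1=\operatorname{int}(2D)\times\Omega_1$. Its fixed point proves (8) for the compact set
$$E_t=\{(u,Y(w,d^{t,u})):\ u\in D,\ w\in\Omega_0,\ \Phi_{d^{t,u}}(w)=w\}.$$

*Step 2.* Let $\mathcal Y_t$ be the set of messages occurring in $E_t$. By Lemma 1, $u$ is a function $\pi_t(y)$ on $\mathcal Y_t$. Its graph is compact, so it is continuous. Apply Lemma 2 with $n=N-1$. It gives a set $J_t$ of $N-1$ coordinates such that the projection of $\mathcal Y_t$ onto $J_t$ contains a rational point.

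*Step 3.* There are uncountably many values of $t$, but only countably many choices of a coordinate set and a rational point. Hence there are $t\ne t'$, $y\in\mathcal Y_t$, $y'\in\mathcal Y_{t'}$ and a set $J$ of $N-1$ coordinates on which $y$ and $y'$ agree.

Let $S$ consist of the nodes that own a coordinate outside $J$. If $S$ missed a boundary $\partial U$, then $y_{\partial U}=y'_{\partial U}$. Lemma 1 would make the two total demands equal, contradicting $t\ne t'$. Thus $S$ meets every boundary, and
$$\gamma_w\le|S|\le Q-(N-1).\qquad∎$$

## Appendix B
## Proof of Theorem 2

*Lemma 3:* There are $c_0,c_1>0$, depending on the instance, such that
$$\xi\in\partial\Gamma(v)+Kv,\quad\|\xi\|\le c_0\quad\Longrightarrow\quad\operatorname{dist}(v,V^*)\le c_1\|\xi\|.$$

*Proof:* Suppose that $\lambda^+=\sup\Lambda$ is finite. For small $r_0>0$, each $I_i$ either contains $(\lambda^+,\lambda^++r_0)$ or is disjoint from it. At least one contains it, since otherwise $M$ would vanish there. The same argument applies at $\inf\Lambda$. Therefore
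$$|M(\lambda)|\ge\min\{r_0,\operatorname{dist}(\lambda,\Lambda)\}/l. \tag{9}$$

Take $p$ as in (4). Since the tree is connected, $\|p-p_1\mathbf 1\|=O(\|\xi\|)$. Summing the entries of $s(p)-d-Bf$ then gives $|M(p_1)|=O(\|\xi\|)$. For small $\xi$, (9) yields $\lambda\in\Lambda$ with $\|p-\lambda\mathbf 1\|=O(\|\xi\|)$. By (4) again, $\|B(f-f^*)\|=O(\|\xi\|)$. The claim follows because $B$ is injective. ∎

*Proof of Theorem 2:* First consider the exact iteration $\mathcal R(v,v^-)=(v^+,v)$, where
$$v^+=\operatorname{prox}_{\alpha\Gamma}\big(v-\alpha K(2v-v^-)\big).$$
Since $\|K\|\le\sqrt{2\Delta}$, we have $\alpha\|K\|\le1/4$. The Lyapunov form of [17],
$$\|(a,b)\|_*^2=\|a\|^2-2\alpha\langle K(a-b),a\rangle+\tfrac12\|a-b\|^2,$$
is therefore positive definite.

Put $h=v-v^-$ and $h^+=v^+-v$. The proximal step gives
$$\xi:=-h^+/\alpha+Kh^+-Kh\in\partial\Gamma(v^+)+Kv^+. \tag{10}$$
For $v^*\in V^*$, write $a=v-v^*$ and $a^+=v^+-v^*$. Monotonicity gives $2\alpha\langle\xi,a^+\rangle\ge0$, which expands to
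$$\|a^+\|^2-2\alpha\langle Kh^+,a^+\rangle+\|h^+\|^2\le\|a\|^2-2\alpha\langle Kh,a\rangle-2\alpha\langle Kh,h^+\rangle.$$
The last term is at most $(\|h\|^2+\|h^+\|^2)/4$. With $\zeta=(v,v^-)$ and $\zeta^*=(v^*,v^*)$, it follows that
$$\|\mathcal R\zeta-\zeta^*\|_*^2\le\|\zeta-\zeta^*\|_*^2-\tfrac14\|\mathcal R\zeta-\zeta\|^2. \tag{11}$$

Let $\mathcal D(\zeta)$ be the $\|\cdot\|_*$-distance from $\zeta$ to $\{(v^*,v^*):v^*\in V^*\}$. By (10) and Lemma 3, $\mathcal D(\zeta)=O(\|\mathcal R\zeta-\zeta\|)$ whenever $\|\mathcal R\zeta-\zeta\|$ is below a fixed threshold. For such $\zeta$, (11) gives
$$\mathcal D(\mathcal R\zeta)\le\rho_0\mathcal D(\zeta),$$
where $\rho_0<1$ does not depend on $\zeta$.

Now consider Algorithm 1. The trigger and (7) ensure
$$\theta_i\|\hat v_i^{k+1}-v_i^{k+1}\|^2\le\chi_i^k,\qquad0\le\chi_i^{k+1}\le(1-\tau_i)\chi_i^k.$$
For $k\ge1$ we have $g^k=K\hat v^{k-1}$, and the proximal map is nonexpansive. Thus $\zeta^k=(v^k,v^{k-1})$ satisfies
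$$\|\zeta^{k+1}-\mathcal R\zeta^k\|_*=O(\rho_1^k),\qquad\rho_1=\max_i\sqrt{1-\tau_i}.$$

These errors are summable, so (11) shows that $\zeta^k$ is bounded. Summing (11) then gives $\sum_k\|\mathcal R\zeta^k-\zeta^k\|^2<\infty$. For all large $k$, therefore,
$$\mathcal D(\zeta^{k+1})\le\rho_0\mathcal D(\zeta^k)+O(\rho_1^k).$$
Hence $\mathcal D(\zeta^k)=O(\rho^k)$ for any $\rho\in(\max\{\rho_0,\rho_1\},1)$. The output (6) is Lipschitz in $v$ and equals $x^*$ on $V^*$, which proves the rate. The time-triggered version is the case of zero errors.

On test instances all the maps are semialgebraic. For $d\in(0,1)^N$, the set $V^*$ is a single point $v^*$ that depends linearly on $d$. The state $v=\hat v=v^*$, $g=Kv^*$, $\chi=0$ is an equilibrium, which proves (R2). The time-triggered maps are continuous, and all their trajectories converge to $(v^*,Kv^*)$. This proves (R1). ∎

## Appendix C
## Proof of Necessity in Theorem 3 and of Theorem 4

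Let $n=\lfloor1/(3N\varepsilon)\rfloor\ge2$. Draw the test demands independently and uniformly from $\{3N\varepsilon j:0\le j<n\}$, and fix one run for each $d$. For Theorem 3, let $\mathsf y_i$ be the final message of node $i$. For Theorem 4, use the run in the hypothesis, and let $\mathsf y_i$ be the string of messages of node $i$ in the given window.

Suppose that $\mathsf y_{\partial U}$ is the same for $d$ and $d'$. Splice the two runs as in Lemma 1, starting after both are silent or at the beginnings of their windows. The spliced run reproduces the outputs on each side, forever or throughout the window. At some common step all three runs are accurate. Thus
$$|d(U)-d'(U)|\le2N\varepsilon,\qquad|d(U^c)-d'(U^c)|\le2N\varepsilon.$$
Both differences are multiples of $3N\varepsilon$, so they vanish. Hence $\mathsf y_{\partial U}$ determines $d(U)$ and $\sigma=d(\mathcal V)$.

Let $H$ denote entropy and $I$ mutual information. We have $\log n\le H(\sigma)\le\log(Nn)$. For $A\subseteq\mathcal V$, let $c(A)$ be the number of components left after deleting all edges with both ends in $A$. If $c(A)\ge2$, each component has its boundary inside $A$. Then $\mathsf y_A$ determines $c(A)$ independent demand sums, each of entropy at least $\log n$. Consequently,
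$$H(\mathsf y_A\mid\sigma)\ge(c(A)-1)\log n-\log N. \tag{12}$$
This is also trivially true if $c(A)=1$.

Fix weights $\beta\in\mathbb R_+^N$, and number the nodes so that $\beta_1\ge\dots\ge\beta_N$. Put $A_j=\{1,\dots,j\}$ and split $H(\mathsf y_i)=z_i+a_i$, where
$$z_i=H(\mathsf y_i\mid\mathsf y_{A_{i-1}},\sigma),\qquad a_i=I(\mathsf y_i;\mathsf y_{A_{i-1}},\sigma).$$
For every cut, the chain rule gives
$$a(\partial U)\ge\sum_{i\in\partial U}I(\mathsf y_i;\sigma\mid\mathsf y_{\partial U\cap A_{i-1}})=H(\sigma)\ge\log n.$$
Thus $a/\log n\in\mathcal P$.

Assign each edge to its endpoint of larger index. Scan the edges in decreasing order of that index, keeping those that close no cycle. This produces a spanning tree with an ownership vector $z'$. The edges assigned outside $A_j$ are scanned first, and exactly $N-c(A_j)$ of them are kept. So $z'(A_j)=c(A_j)-1$, and (12) reads
$$z(A_j)\ge z'(A_j)\log n-\log N.$$
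Multiply by $\beta_j-\beta_{j+1}$, with $\beta_{N+1}=0$, and sum over $j$. Adding $\langle\beta,a\rangle$ gives
$$\sum_i\beta_iH(\mathsf y_i)\ge\log n\cdot\min_{r'\in\mathcal Z+\mathcal P}\langle\beta,r'\rangle-\beta_1\log N. \tag{13}$$

For Theorem 3, use $H(\mathsf y_i)\le b_i$, and let $\varepsilon$ and then $\eta$ tend to zero. An achievable $r$ satisfies $\langle\beta,r\rangle\ge\min_{r'\in\mathcal Z+\mathcal P}\langle\beta,r'\rangle$ for all $\beta\ge0$. The set $\mathcal Z+\mathcal P$ is closed, convex and upward closed, so separation gives $r\in\mathcal Z+\mathcal P$.

For Theorem 4, a string is specified by its first message and the times and values of its changes. Hence $H(\mathsf y_i)\le(n_i+1)b_i+n_i\log(T+1)$. Take $\beta=\mathbf 1$ in (13). ∎

## Appendix D
## Proof of Sufficiency in Theorem 3

The messages will carry a certificate of accuracy that can be checked locally. A failed check restarts the computation, following the local checking approach to self-stabilization [21].

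Let $r=z+a$ with $z\in\mathcal Z$ and $a\in\mathcal P$. Fix a large integer $L$, and let $R$ be the least positive integer with $R^L\ge2N^2/(\mu\varepsilon)$. Node $i$ stores a price $p_i=j_iR^{-L}$, where $j_i\in\{0,\dots,R^L-1\}$, and outputs $s_i(p_i)$. Let $\mathbf j_i$ be the vector of the $L$ base-$R$ digits of $j_i$.

*Step 1: Checking that the prices agree.* We use [14, Theorem 3], which states the following. Suppose that a hypergraph has $m$ hyperedges, with repetitions allowed, and that the least number of hyperedges crossing a cut is $L'$. Then there are vectors $c_e\in\mathbb Z^{m-L'}$ such that disjoint hyperedges receive orthogonal vectors and any $m-L'$ of the vectors are independent.

Give node $i$ exactly $\lceil La_i\rceil$ message slots, each associated with the hyperedge $\mathcal N_i\cup\{i\}$. This hyperedge is the set of nodes that see the slot. It crosses a cut $U$ exactly when $i\in\partial U$. Hence $L'\ge L$, and every node sees at least $L'$ slots. The space
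$$\mathcal C=\Big\{u\in\mathbb Q^m:\sum_eu_ec_e=0\Big\}$$
has dimension $L'$, and a vector in $\mathcal C$ with $L'$ zero entries is zero. Fix an injective integer $m\times L$ matrix $A$ with columns in $\mathcal C$.

Slot $e$ holds an integer $u_e$. Each nonzero term in the expansion of $\|\sum_eu_ec_e\|^2$ involves slots seen by a common node. As in [14], this gives
$$\Big\|\sum_eu_ec_e\Big\|^2=\sum_i\psi_i(u),$$
where $\psi_i$ is an integer quadratic form in the slots seen by $i$. Fix a rooted spanning tree, and let each message contain one further integer $\varsigma_i$. Node $i$ checks that

- $u_e=(A\mathbf j_i)_e$ for every slot that it sees;
- $\varsigma_i$ equals $\psi_i(u)$ plus the sum of its children's values;
- $\varsigma_i=0$, if $i$ is the root.

If all checks pass, then $u\in\mathcal C$. Each $u-A\mathbf j_i$ lies in $\mathcal C$ and has at least $L'$ zero entries, so it vanishes. All prices therefore agree. Conversely, any common price has passing values with $|u_e|=O(R)$ and $|\varsigma_i|=O(R^2)$.

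*Step 2: Checking the balance.* By rounding a convex combination, choose $L$ spanning trees with owners whose ownership vectors sum to at most $Lz+O_{\mathcal G}(1)\mathbf 1$. Let $B_0,\dots,B_{L-1}$ be their incidence matrices. The owners include integer flows $f^t$ in their messages. Node $i$ computes
$$\nu_i=\sum_{t=0}^{L-1}R^t(B_tf^t)_i$$
and checks that
$$|s_i(p_i)-d_i-\nu_iR^{-L}|\le\varepsilon/N. \tag{14}$$
We always have $\sum_i\nu_i=0$. If the checks of both steps pass, the common price $p$ satisfies $|M(p)|\le\varepsilon$. The output is then accurate by (2).

*Step 3: Computing a certificate.* Put $\kappa_i(j)=\lfloor R^L(s_i(jR^{-L})-d_i)\rfloor$. Normalization gives $M(0)\le0\le M(1)$. Bisection finds the largest $j\in\{0,\dots,R^L-1\}$ with $\sum_i\kappa_i(j)\le0$. For $p=jR^{-L}$, we have $M(p)\le NR^{-L}$ and $M(p+R^{-L})\ge0$. Thus $|M(p)|\le NR^{-L}/\mu$.

Set $\nu_i=\kappa_i(j)$ for $i<N$, and $\nu_N=-\sum_{i<N}\nu_i$. Every left side of (14) is then at most $2NR^{-L}/\mu\le\varepsilon/N$. For $i<N$, write $\nu_i=\sum_{t<L}R^t\nu_i^t$ with integers $|\nu_i^t|\le R$, and set $\nu_N^t=-\sum_{i<N}\nu_i^t$. The equations $B_tf^t=\nu^t$ have integer solutions bounded by $NR$. A passing certificate therefore exists.

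Add a work field of $\lceil\log R\rceil$ bits to every message. Through it, the $N$ integers of one bisection step can be flooded to all nodes in a number of iterations independent of $\varepsilon$. A synchronized routine thus computes the certificate in a fixed number $T_0=O(\log(1/\varepsilon))$ of steps, and we take $T_0\ge N$. Its first step clears the work field and work memory. Its last step writes the price and the certificate.

*Step 4: Recovery from any state.* Each message also contains a counter $t_i\in\{0,\dots,T_1\}$, where $T_1=N+T_0$. Let $t$ be the smallest counter among $i$ and its neighbours.

- If $t<T_1$, node $i$ sets its counter to $t+1$.
- If $t=T_1$, it performs its checks. It keeps the value $T_1$ if they pass and *resets* to $0$ otherwise.

When $N\le t_i<T_1$, the node also executes step $t_i-N$ of the routine, with steps numbered from zero. At other times only its counter can change.

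Without a reset, the smallest counter in the network rises at each iteration until it reaches $T_1$. Within $T_1+1$ iterations, therefore, either a reset occurs or all counters equal $T_1$ and all checks pass. The latter is an accurate equilibrium.

Suppose that a reset produces a zero at time $k_0$. This value propagates, so all counters are at most $k-k_0$ for $k\ge k_0+N-1$. Hence no reset occurs in $[k_0+N,k_0+T_1]$. Let $k_1$ be the last reset time in $[k_0,k_0+N-1]$. Applying the same argument to $k_1$, and using $T_1\ge2N$, excludes all resets in $(k_1,k_1+T_1]$.

During this interval all counters are at least $k-k_1$. They therefore all equal $k-k_1$ from time $k_1+N-1$ to time $k_1+T_1$. The routine runs in synchrony and ends at an accurate equilibrium. The total recovery time is at most $2T_1+N$.

Finally, the message of node $i$ consists of $Lr_i+O_{\mathcal G}(1)$ fields of $\log R+O(1)$ bits, together with the counter. Thus
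$$b_i\le\big(r_i+O_{\mathcal G}(1/L)\big)\log(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$
Choosing $L$ large and then $\varepsilon$ small completes the proof. ∎
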